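\RequirePackage{amsmath}
\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{url}
\usepackage[inline]{enumitem}

\newtheorem{observation}{Observation}

\newcommand{\mypara}[1]{\bigskip\noindent\textbf{#1.}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sw}{sw}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{How Far Can a Few Voters Move the Outcome?\\ Unavoidable Swings in Rankings, Committees, and Legislation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\pagestyle{plain}

\maketitle

\begin{abstract}
We ask how far a few voters can move the outcome of an arbitrarily large election in which votes and outcomes are points of a metric space. We consider all deterministic aggregation methods that are Paretian, meaning that they respect unanimous agreement on a candidate or on a pair of alternatives. For rankings of $m$ alternatives, every such method has a profile at which one voter can reverse at least $m/2$ pairs, and a profile at which $m-1$ voters can reverse more than a third of all pairs. For committees of unrestricted size, it has a profile at which $m$ voters can change the decision on more than half of the $m$ candidates. Conversely, there are anonymous Paretian methods under which a sufficiently small fraction of the electorate can never do much more. The least achievable worst-case movement is asymptotically half of the diameter for committees of unrestricted size, for texts composed from a fixed pool of sentences, and for rankings under the footrule distance. It is asymptotically a $1-k/m$ fraction of the diameter for committees of size $k$ with $\log m \ll k \le m/2$. Under the swap distance the fraction is strictly below one half: we place it between $1/3$ and $6/13+o(1)$.
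\end{abstract}

\section{Introduction}

An online community that votes on its officers, priorities, and bylaws must expect some ballots to be mistaken and some to be cast by fake identities~\cite{sybil}. It is natural to hope that the damage becomes negligible as the community grows. A few ballots will sometimes tip a close yes-or-no question. But when the outcome is a long ranking or a text with many sentences, one might hope that they can alter only a small part of it. \emph{We show that no deterministic method that respects unanimous agreement can guarantee this, and we determine, asymptotically in most settings and within a constant factor in the remaining one, how much protection is possible.}

The question needs a notion of distance between outcomes, and we take it from the framework of Bulteau, Shahaf, Shapiro, and Talmon~\cite{source}. There, each voter submits an element of a metric space, and an aggregation method returns an element of the same space. They study Condorcet aggregation and $L_p$ aggregation, which minimizes the sum of the $p$th powers of the distances to the votes. To illustrate the role of $p$, they plot how far one voter pulls the $L_p$ outcome in two profiles on a line~\cite[Figure~1]{source}. We ask for the worst case of this quantity, for groups of voters as well as for one voter, and for the best method rather than a given one. We call it the \emph{swing}.

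On a bounded interval, averaging lets $t$ out of $n$ voters move the outcome by at most a $t/n$ fraction of the diameter. In the discrete settings, however, Condorcet aggregation and $L_p$ aggregation with finite $p$ let a single voter move the outcome across the entire space, in arbitrarily large elections (Observation~\ref{obs:lp}). Discreteness alone does not explain this, since on a path one can round the average and lose only one step. We therefore ask whether a better method exists.

Our answer rests on two general theorems. The first applies when the outcomes are the vertices of a $D$-dimensional polytope and the method keeps the outcome in every face that contains all votes. It says that every point of the polytope is an average of outcomes that some $D$ voters can produce while all other votes stay fixed. Thus a coalition whose size does not depend on $n$ can move the outcome at least as far as the expected distance between two independent draws from a lottery with a prescribed mean. The second theorem is a converse for product lotteries. It turns independent randomized rounding into a \emph{deterministic} rounding under which \emph{every} two sufficiently close inputs get outputs that are about as close as two independent draws.

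After presenting the model (Section~\ref{section:model}) and these theorems (Section~\ref{section:general}), we go through the settings of~\cite{source}:
\begin{enumerate*}
\item plurality elections, $1$-dimensional elections, and budgeting, where the answers are immediate (Section~\ref{section:easy});
\item social welfare functions (Section~\ref{section:swf});
\item committee elections (Section~\ref{section:committee}); and
\item participatory legislation (Section~\ref{section:legislation}).
\end{enumerate*}
For social welfare functions we obtain a quantitative impossibility theorem whose only axiom is the Pareto principle. With $n \ge m-1$ voters, the best worst-case bound on the number of pairs that $t$ voters can reverse is $\Theta(m\min\{t,m\})$.

\subsection{Related Work}

The conflict between unanimity and stability goes back to Chichilnisky~\cite{chichilnisky}, who showed that continuity, anonymity, and unanimity are incompatible for preferences over a Euclidean space. Baryshnikov~\cite{baryshnikov} derived Arrow's theorem by related topological means. For finitely many alternatives, Baigent~\cite{baigent} ruled out anonymous and unanimous methods that preserve comparisons of distances between profiles. Muto and Sato~\cite{mutosato} derived dictatorship from a weak additional axiom and the requirement that one swap in a vote causes at most one swap in the outcome. These results show that a particular form of stability is unattainable. We ask by how much stability must fail, and we do not know of earlier bounds of the right order for all Paretian methods.

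Quantitative work has mostly addressed particular rules or classes of rules. Closest to ours is that of Bredereck et al.~\cite{robustness}, who count the committee members replaced after one swap in an ordinal ballot. They find that, for several rules, the entire committee can change. Goibert et al.~\cite{goibert} study the breakdown of consensus rankings under perturbations of the vote distribution. Kehne et al.~\cite{kehne} and Sakaue et al.~\cite{sakaue} study the sensitivity of randomized rules, to which our lower bounds do not apply.

Our lower bounds use the classical fact that a continuous face-preserving self-map of a polytope is onto, which also underlies the polytopal Sperner lemma~\cite{polytopal}. We combine it with systematic sampling~\cite{madow} to bound the number of voters involved. The averaging steps that follow are those behind the Plotkin bound~\cite{plotkin} and Daniels' inequality for rank correlations~\cite{daniels}. Vander Woude et al.~\cite{neighborhood} study deterministic colorings of the cube as well, but they bound the \emph{number} of colors near a point, whereas we bound the \emph{distance} between them.

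Our upper bounds are inspired by the theorem of Chudnovsky and Meshulam (see~\cite{meshulam}) that a clique complex is highly connected if all small sets of vertices have a common neighbor. Bendersky and Grbi\'c~\cite{bendersky} applied it to Vietoris--Rips complexes of hypercubes, and their connectivity bound is the closest precursor of our upper bound for committees of unrestricted size. We need a version in which the available neighbors depend on the point being rounded, and we prove it directly.

\section{Formal Model}\label{section:model}

\subsection{Aggregation Methods and Their Swing}

Let $(X,d)$ be a bounded metric space. A \emph{profile} is a tuple $V=(v_1,\ldots,v_n)\in X^n$ of votes, and an \emph{aggregation method} is a function $\calR:X^n\to X$. In particular, methods are deterministic and include their tie-breaking.

\begin{definition}[Swing]
The \emph{$t$-swing} of $\calR$, denoted $\sw_t(\calR)$, is the supremum of $d(\calR(V),\calR(V'))$ over all profiles $V,V'$ that differ in at most $t$ votes.
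\end{definition}

By the triangle inequality, $\sw_{s+t}(\calR)\le \sw_s(\calR)+\sw_t(\calR)$ for integers $s,t\ge0$.

\subsection{Axiomatic Properties}

A method is \emph{anonymous} if permuting the voters does not change the outcome. It is \emph{Paretian} if it respects unanimous agreement, in the sense customary in each setting. For rankings, $a$ is placed above $b$ whenever all voters place it so. For committees, $\bigcap_i v_i\subseteq\calR(V)\subseteq\bigcup_i v_i$. The remaining cases are defined in their sections. Some such axiom is needed, since constant methods have swing zero.

\begin{definition}[Inherent swing]
The \emph{inherent swing} of a setting is the infimum of all $r$ with the following property: there is an $\varepsilon>0$ such that, for every $n$, some Paretian method for $n$ voters satisfies $\sw_{\varepsilon n}(\calR)\le r$.
\end{definition}

That is, the inherent swing is the movement that cannot be denied to an arbitrarily small fraction of a large electorate. In the discrete settings, the standard methods give only the trivial upper bound on it.

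\begin{observation}\label{obs:lp}
Let $X$ be the space of rankings with the swap distance, or a space of committees (of unrestricted or fixed size) with the Hamming distance, and let $n\equiv1\pmod{|X|}$. If $\calR$ is Condorcet-consistent, or is $L_p$ aggregation with $1\le p<\infty$, then $\sw_1(\calR)=\diam(X)$.
\end{observation}

\begin{proof}
Let the first $n-1$ voters vote for each element of $X$ equally often. We claim that the last vote wins, whatever it is. The isometries of $X$ act transitively, so $\sum_{v\in X}d(v,x)^p$ does not depend on $x$, which proves the claim for $L_p$ aggregation. For $x\ne y$, equally many elements are closer to $x$ as are closer to $y$. A bijection is given by reversal for rankings, by complementation for unrestricted committees, and by exchanging the candidates of $x\setminus y$ with those of $y\setminus x$ for committees of fixed size. Hence the last vote is a Condorcet winner.
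\qed\end{proof}

\subsection{Overview of our Results}

Table~\ref{table:results} summarizes the results. The lower bounds hold for every number of voters and do not assume anonymity. The upper bounds on the inherent swing are attained by anonymous methods.

\begin{table}[t]
\centering
\caption{The inherent swing as a fraction of the diameter, as the number $m$ of alternatives, candidates, or sentences grows. The last column gives a number of voters that suffices for the lower bound.}
\label{table:results}
\begin{tabular}{l | c | c}
Setting & Inherent swing & Voters \\ \hline\hline
Plurality elections & $1$ & $1$ \\ \hline
An interval; continuous budgeting & $0$ & -- \\ \hline
Rankings, swap distance & between $1/3$ and $6/13+o(1)$ & $m-1$ \\
Rankings, footrule distance & $1/2+o(1)$ & $m-1$ \\ \hline
Committees of unrestricted size & $1/2+o(1)$ & $m$ \\
Size $k$, with $\log m\ll k\le m/2$ & $1-k/m+o(1)$ & $m-1$ \\
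Size $k$, with $m>k^2-k+1$ & $1$ & $m-1$ \\ \hline
Legislation over a fixed pool & $1/2+o(1)$ & $m$
\end{tabular}
\end{table}

\section{General Bounds}\label{section:general}

\subsection{What a Few Voters Can Always Do}

Suppose that $X$ is the vertex set of a convex polytope $P$ of dimension $D\ge1$. The metric $d$ need not be related to this embedding. We say that $\calR$ \emph{respects faces} if every face of $P$ that contains all the votes also contains the outcome.

\begin{theorem}\label{thm:steer}
Let $\calR:X^n\to X$ respect faces, and let $c\in P$. Then there are profiles $V_0,\ldots,V_D$, with consecutive profiles differing in at most one vote, such that $c$ is a convex combination of $\calR(V_0),\ldots,\calR(V_D)$. Moreover, after a permutation of the voters, $V_D$ differs from $V_0$ in at most one vote.
\end{theorem}

\begin{proof}
Fix a linear order on $X$ and a triangulation of $P$ with vertex set $X$. For $y\in P$, the barycentric coordinates of $y$ form a distribution $\lambda_y$ on $X$. It depends continuously on $y$, is supported on at most $D+1$ elements, and has mean $y$. In particular, its support lies in every face that contains $y$.

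Cut $[0,1)$ into consecutive intervals of lengths $\lambda_y(x)$, closed on the left and open on the right, following the order on $X$. Let $Q_y(s)$ be the element whose interval contains $s$, and let $Q_y(1)$ be the last element of the support. For $u\in[0,1]$, let $V(y,u)$ be the profile in which voter $i$ votes for $Q_y((i-1+u)/n)$. Define
$$F(y)=\int_0^1\calR(V(y,u))\,du\in P .$$
As $y'\to y$, the measure of the set on which $Q_{y'}\ne Q_y$ tends to zero. The set of $u$ with $V(y',u)\ne V(y,u)$ has at most $n$ times that measure, so $F$ is continuous. As $\calR$ respects faces, $F$ maps each face into itself.

Next we find $y$ with $F(y)=c$. By Brouwer's theorem, some $y\in P$ is the point of $P$ nearest to $y+c-F(y)$. With $g=c-F(y)$, this means that $y$ lies in the face on which $\langle g,\cdot\rangle$ is maximized. Then so does $F(y)$. Hence $\langle g,c\rangle\le\langle g,F(y)\rangle$, that is, $\|g\|^2\le0$.

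For this $y$, the function $Q_y$ has at most $D$ jumps. Each jump lies in exactly one interval $((i-1)/n,i/n]$, and it changes the vote of voter $i$ once as $u$ grows from $0$ to $1$. Carry out these changes one at a time, and repeat the last profile if there are fewer than $D$ of them. This gives a sequence $V_0=V(y,0),V_1,\ldots,V_D=V(y,1)$ that contains every $V(y,u)$, so $c=F(y)$ is a convex combination of its outcomes. Finally, for $i<n$, the $i$th vote of $V_D$ equals the $(i+1)$st vote of $V_0$.
\qed\end{proof}

\begin{corollary}\label{cor:lower}
Under the assumptions of Theorem~\ref{thm:steer}, there is a distribution on $X$ with mean $c$ such that two independent samples $x,x'$ from it satisfy
$$\sw_D(\calR)\ge\frac{D+1}{D}\,\E\, d(x,x').$$
\end{corollary}

\begin{proof}
Use the convex combination of Theorem~\ref{thm:steer}. Any two of the profiles differ in at most $D$ votes, so $d(x,x')\le\sw_D(\calR)$. The support has at most $D+1$ elements, so $x=x'$ with probability at least $1/(D+1)$.
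\qed\end{proof}

\subsection{Rounding with a Small Swing}

For $y\in\mathbb{R}^m$, let $\mu_y$ be the distribution on $\mathbb{Z}^m$ that rounds each coordinate $y_a$ independently to $\lfloor y_a\rfloor$ or $\lceil y_a\rceil$, preserving its mean. Explicitly, $\mu_y(z)=\prod_a\max\{0,1-|y_a-z_a|\}$, which is continuous in $y$. A \emph{rounding} of a set $Y\subseteq\mathbb{R}^m$ is a function $\rho:Y\to\mathbb{Z}^m$ with $\rho(y)\in\supp\mu_y$ for all $y$.

The plan is to cover $Y$ by small cells and give each cell a sample that is compatible with the samples of its neighbors. A cell of a cubical grid has exponentially many neighbors, too many for our union bound. The following cover avoids this difficulty.

\begin{lemma}\label{lem:cover}
For every convex polytope $Y\subseteq\mathbb{R}^m$ and every $\gamma>0$, there is a cover of $Y$ by relatively open sets $U_1,\ldots,U_N$ of diameter less than $\gamma$ such that each $U_j$ meets at most $m(m+1)$ of $U_1,\ldots,U_{j-1}$.
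\end{lemma}

\begin{proof}
We construct compact polyhedra $Y=Z_0\supseteq Z_1\supseteq\cdots$ with $\dim Z_s\le m-s$, and finite families $\calC_s$ of compact sets with union $Z_s$. Given $Z_s\ne\emptyset$, choose a triangulation of it. For each vertex, put in $\calC_s$ the set of points at which the barycentric coordinate of this vertex is a largest one. Each point lies in at most $m+1$ members of $\calC_s$. By compactness, there is a $\gamma_s>0$ such that every set of diameter less than $\gamma_s$ meets at most $m+1$ of them.

Let $Z_{s+1}$ consist of the points that lie in at least two members of $\calC_s$. Within each simplex, these points form a finite union of polytopes of smaller dimension. Thus $\dim Z_{s+1}<\dim Z_s$, and the construction reaches the empty set after at most $m+1$ stages.

At stage $s$ we choose the triangulation so fine that all members of $\calC_s$ have diameter less than $\min\{\gamma,\gamma_0,\ldots,\gamma_{s-1}\}$. Each of them then meets at most $s(m+1)\le m(m+1)$ members of earlier families.

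Now choose $r>0$ so small that any two disjoint sets from these families are more than $2r$ apart, and every set has diameter less than $\gamma-2r$. For $C\in\calC_s$, let $U_C$ consist of the points $y\in Y$ with $\dist(y,C)<r$ and $\dist(y,C)<\dist(y,C')$ for all other $C'\in\calC_s$. These sets are relatively open and have diameter less than $\gamma$. They cover $Y$, since $U_C\supseteq C\setminus Z_{s+1}$. Sets from the same stage are disjoint, and $U_C$ can meet $U_{C'}$ only if $C$ meets $C'$. It remains to list them by increasing stage.
\qed\end{proof}

\begin{theorem}\label{thm:round}
Let $Y\subseteq\mathbb{R}^m$ be a convex polytope, and let $\sim$ be a symmetric relation on $\mathbb{Z}^m$ such that $z\sim z'$ implies $z\sim z$. Suppose that, for every $y\in Y$, two independent samples $z,z'$ from $\mu_y$ satisfy
$$\Pr[z\not\sim z']\le\frac{1}{4(m+1)^4}.$$
Then there are a rounding $\rho$ of $Y$ and an $\varepsilon>0$ such that $\rho(y)\sim\rho(y')$ for all $y,y'\in Y$ with $\|y-y'\|_\infty\le\varepsilon$.
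\end{theorem}

\begin{proof}
Let $\theta=1/(2(m+1)^2)$, so that the assumed bound is $\theta^2$. Around each $y_0\in Y$ choose an open ball so small that, for all $y$ in it, $\supp\mu_{y_0}\subseteq\supp\mu_y$ and the two distributions are within $\theta/2$ in total variation. Apply Lemma~\ref{lem:cover} with $\gamma$ a Lebesgue number of this cover. Each $U_j$ lies in the ball around some point $y_j$, and we write $\mu_j=\mu_{y_j}$. If $U_i$ meets $U_j$, then $\mu_i$ and $\mu_j$ are within $\theta$ in total variation.

Call $z$ \emph{typical for $j$} if $\mu_j(\{z':z'\not\sim z\})\le\theta$. For $j=1,\ldots,N$ in turn, we choose $z_j\in\supp\mu_j$ that is typical for $j$ and satisfies $z_j\sim z_i$ for all $i<j$ with $U_i\cap U_j\ne\emptyset$. To see that this is possible, sample from $\mu_j$. By Markov's inequality, the sample is not typical with probability at most $\theta$. For each relevant $i$, it is unrelated to $z_i$ with probability at most $2\theta$, because $z_i$ is typical for $i$. The total is at most $\theta+2\theta m(m+1)<1$. A typical vector is related to some vector, so also $z_j\sim z_j$.

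By compactness there is an $\varepsilon>0$ such that, for each $y\in Y$, the set $\{y'\in Y:\|y-y'\|_\infty\le\varepsilon\}$ lies in a single set $U_{j(y)}$. Put $\rho(y)=z_{j(y)}$. This is a rounding, as $\supp\mu_{j(y)}\subseteq\supp\mu_y$. If $\|y-y'\|_\infty\le\varepsilon$, then $y'\in U_{j(y)}\cap U_{j(y')}$, and so $\rho(y)\sim\rho(y')$.
\qed\end{proof}

We mostly use the theorem in the following form.

\begin{corollary}\label{cor:upper}
Let $Y\subseteq\mathbb{R}^m$ be a convex polytope with $m\ge2$. Let $\pi:\mathbb{Z}^m\to X$ be such that changing one coordinate of $z$ moves $\pi(z)$ by at most $L$. Suppose that, for every $y\in Y$, independent samples $z,z'$ from $\mu_y$ satisfy $\E\,d(\pi(z),\pi(z'))\le r$. Then there are a rounding $\rho$ of $Y$ and an $\varepsilon>0$ such that $\|y-y'\|_\infty\le\varepsilon$ implies
$$d\big(\pi(\rho(y)),\pi(\rho(y'))\big)\le r+O\big(L\sqrt{m\log m}\big).$$
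\end{corollary}

\begin{proof}
The distance $d(\pi(z),\pi(z'))$ is a function of $2m$ independent variables, each of which affects it by at most $L$. By McDiarmid's inequality~\cite{mcdiarmid}, it exceeds $r+\Delta$ with probability at most $\exp(-\Delta^2/(mL^2))$. Take $\Delta=L\sqrt{m\ln(4(m+1)^4)}$, and apply Theorem~\ref{thm:round} to the relation $d(\pi(z),\pi(z'))\le r+\Delta$.
\qed\end{proof}

\section{Plurality, $1$-Dimensional Elections, and Budgeting}\label{section:easy}

These settings mark the two extremes.

\mypara{Formal model}
In plurality elections, $X$ has at least two elements and carries the discrete metric, and a method is Paretian if it returns one of the votes. In $1$-dimensional elections over a compact interval, and in continuous budgeting over a fixed set of projects, $X$ is a compact convex set with the Euclidean metric. There, a method is Paretian if its outcome lies in the convex hull of the votes.

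\begin{observation}
The inherent swing is $1$ for plurality elections, and it is $0$ for compact convex sets.
\end{observation}

\begin{proof}
In plurality elections, pass from one unanimous profile to another, one vote at a time. The outcome changes at some step. On a convex set, the average of the votes has $t$-swing at most $(t/n)\diam(X)$.
\qed\end{proof}

\section{Social Welfare Functions}\label{section:swf}

Here both the votes and the outcome are rankings.

\mypara{Formal model}
Let $X$ be the set of linear orders of the alternatives $1,\ldots,m$, where $m\ge2$. As in~\cite{source}, $d$ is the \emph{swap distance}, the number of pairs that two rankings order differently. Its diameter is $\binom m2$. We identify a ranking $x$ with its vector of Borda scores, so that $x_a$ is the number of alternatives below $a$. We also consider the \emph{footrule distance} $\|x-x'\|_1$. It has diameter $\lfloor m^2/2\rfloor$ and is at least the swap distance~\cite{diaconis}. Swings refer to the swap distance unless we say otherwise.

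\smallskip

The rankings are the vertices of the permutohedron, which has dimension $m-1$ and center $c=(\frac{m-1}2,\ldots,\frac{m-1}2)$. By the rearrangement inequality, the rankings that maximize $\langle g,\cdot\rangle$ are those that put $a$ above $b$ whenever $g_a>g_b$. Hence Paretian methods respect faces. We begin with a single voter.

\begin{theorem}\label{thm:single}
For every $n$, every Paretian social welfare function satisfies $\sw_1(\calR)\ge m/2$, and every anonymous Paretian one satisfies $\sw_1(\calR)\ge m-1$. If $n\ge m-1$, some Paretian method has $\sw_1(\calR)\le2m-2$. If $n>(m-1)^2m!$, some anonymous Paretian method has $\sw_1(\calR)\le2m-3$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:steer} to the center $c$. Each pair $a,b$ appears in both orders among $\calR(V_0),\ldots,\calR(V_{m-1})$, since otherwise $a$ and $b$ would have different scores in every convex combination. So the $m-1$ steps of this sequence have total length at least $\binom m2$, and one of them has length at least $m/2$. If $\calR$ is anonymous, the step from $\calR(V_{m-1})$ back to $\calR(V_0)$ also has length at most $\sw_1(\calR)$. Along the resulting closed walk of $m$ steps, each pair is reversed at least twice. Hence $\sw_1(\calR)\ge m-1$.

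For the first upper bound, let voters $1,\ldots,m-1$ fill the positions from the top, each choosing her favorite among the remaining alternatives. This method is Paretian. Compare two runs in which only one voter votes differently. After her turn, the sets of remaining alternatives are equal or have the form $S\cup\{a\}$ and $S\cup\{b\}$. This remains true after every later turn, because a voter who chooses from $S$ in both runs makes the same choice in both. So for each $j<m$, the sets occupying the top $j$ positions have a symmetric difference of size at most $2$. The footrule distance is the sum of these sizes, which is at most $2m-2$.

For the second upper bound, let $h_x$ be the number of votes for the ranking $x$. Sort the alternatives, with fixed tie-breaking, by the scores
$$\sum_{x\in X}x_a\cdot m\left\lfloor\frac{h_x+a-1}{m}\right\rfloor,\qquad a=1,\ldots,m.$$
The score of $a$ differs from its total Borda score by at most $(m-1)\sum_x x_a=(m-1)^2m!/2$. If all voters prefer $a$ to $b$, their total Borda scores differ by at least $n$, so the method is Paretian. Changing one vote changes two of the counts $h_x$ by one, and each of these changes affects the floor for exactly one $a$. Thus at most two scores change, and at most $2m-3$ pairs are reversed.
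\qed\end{proof}

Next we consider coalitions. For a distribution on rankings, define the \emph{margin} $M_{ab}=\Pr[a\succ b]-\Pr[b\succ a]$. Two independent samples satisfy
\begin{equation}\label{eq:margins}
\E\,d(x,x')=\frac12\sum_{a<b}\big(1-M_{ab}^2\big).
\end{equation}

\begin{theorem}\label{thm:third}
For every $n$, every Paretian social welfare function satisfies
$$\sw_{m-1}(\calR)\ge\frac{m(m+1)}6>\frac13\binom m2 .$$
\end{theorem}

\begin{proof}
Take the distribution of Corollary~\ref{cor:lower} for the center $c$. For every $a$, we have $\sum_bM_{ab}=2c_a-(m-1)=0$. Expanding the squares and using $M_{ab}=-M_{ba}$ gives
$$\sum_{a<b<e}(M_{ab}+M_{be}+M_{ea})^2=m\sum_{a<b}M_{ab}^2-\sum_a\Big(\sum_bM_{ab}\Big)^2=m\sum_{a<b}M_{ab}^2 .$$
Every ranking satisfies one or two of the relations $a\succ b$, $b\succ e$, $e\succ a$, so each term on the left is at most $1$. Hence $\sum_{a<b}M_{ab}^2\le\binom m3/m$, and~\eqref{eq:margins} gives $\E\,d(x,x')\ge(m^2-1)/6$. Multiplying by $m/(m-1)$ completes the proof.
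\qed\end{proof}

\begin{corollary}
For $n\ge m-1$ and integer $t\ge1$, the least $t$-swing of a Paretian social welfare function is $\Theta(m\min\{t,m\})$.
\end{corollary}

\begin{proof}
For $t\le m-1$, subadditivity and Theorem~\ref{thm:third} give $\sw_t(\calR)\ge\frac{m(m+1)}{6\lceil(m-1)/t\rceil}\ge tm/12$. For larger $t$, Theorem~\ref{thm:third} applies directly. The upper bound follows from Theorem~\ref{thm:single}, subadditivity, and the diameter.
\qed\end{proof}

We turn to methods that limit the swing of large coalitions. The right-hand side of~\eqref{eq:margins} is at most half of the diameter, so rounding the average Borda scores gives a swing of about that size. One can do better. If rounded scores are compared with a fixed tie-breaking order, no choice of scores makes all the margins small. The effect is akin to that of nontransitive dice~\cite{steinhaus}.

\begin{lemma}\label{lem:dice}
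Let $\ell_1,\ldots,\ell_m$ be reals, no two of which differ by an integer, and let $B_1,\ldots,B_m$ be independent $\{0,1\}$-valued random variables. Rank the alternatives by decreasing $\ell_a+B_a$. Two independent samples of this ranking have expected swap distance at most $3m^2/13$.
\end{lemma}

\begin{proof}
We may assume $\ell_1<\cdots<\ell_m$. Let $w$ be the largest size of a set of consecutive indices whose values differ by less than $1$. If $b-a\ge w$, then $\ell_b>\ell_a+1$, and so $M_{ab}^2=1$. There are $\binom{m-w+1}2\ge(m-w)^2/2$ such pairs.

Now take such a set of size $w$, renumber it as $1,\ldots,w$, and let $\beta_i=2\Pr[B_i=1]-1$. For $i<j$ in this set, $i$ is ranked above $j$ exactly when $B_i=1$ and $B_j=0$. Therefore
$$M_{ji}=1-\tfrac12(1+\beta_i)(1-\beta_j)=\tfrac12\,(1-\beta_i+\beta_j+\beta_i\beta_j).$$
We test these margins against the numbers $g_{ij}=1-2|i-j|/w$, which have three properties.
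\begin{enumerate}
\item For each $i$, we have $\sum_{j>i}g_{ij}-\sum_{j<i}g_{ij}=\sum_{e=1}^{w-1}(1-2e/w)=0$, by the substitution $e=(j-i)\bmod w$. Thus $\sum_{i<j}g_{ij}(\beta_j-\beta_i)=0$.
\item Let $\sigma_h(i)=1$ for $i\ge h$ and $\sigma_h(i)=-1$ otherwise. Then $g_{ij}=\frac1w\sum_{h=1}^w\sigma_h(i)\sigma_h(j)$, so the matrix $(g_{ij})$ is positive semidefinite. Its diagonal entries are $1$, and thus $\sum_{i<j}g_{ij}\beta_i\beta_j\ge-w/2$.
\item Direct summation gives $\sum_{i<j}g_{ij}=\sum_{i<j}g_{ij}^2=S$, where $S=(w-1)(w-2)/6$.
\end{enumerate}
It follows that $\sum_{i<j}g_{ij}M_{ji}\ge S/2-w/4$. Since $M_{ji}^2\ge g_{ij}M_{ji}-g_{ij}^2/4$, we obtain
$$\sum_{i<j}M_{ji}^2\ge\frac{S-w}4\ge\frac{w^2}{24}-\frac{3m}8 .$$
These pairs are distinct from the ones counted in the first paragraph. Hence, over all pairs of alternatives,
$$\sum_{a<b}M_{ab}^2\ge\frac{w^2}{24}+\frac{(m-w)^2}2-\frac{3m}8\ge\frac{m^2}{26}-\frac{3m}8 ,$$
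where the last step is the Cauchy--Schwarz inequality. By~\eqref{eq:margins}, the expected distance is at most $\frac12\big(\binom m2-\frac{m^2}{26}+\frac{3m}8\big)\le\frac{3m^2}{13}$.
\qed\end{proof}

\begin{theorem}\label{thm:swapupper}
For every $m$ there is an $\varepsilon>0$ such that, for every $n$, some anonymous Paretian social welfare function satisfies
$$\sw_{\varepsilon n}(\calR)\le\frac6{13}\binom m2+O\big(m^{3/2}\sqrt{\log m}\big).$$
\end{theorem}

\begin{proof}
Let $Y=[0,2m]^m$, and let $\pi(z)$ rank the alternatives by decreasing $z_a+a/m$. Lemma~\ref{lem:dice}, with $\ell_a=\lfloor y_a\rfloor+a/m$, shows that Corollary~\ref{cor:upper} applies with $r=3m^2/13$ and $L=m$. Let $\rho$ be the resulting rounding, and define $\calR(V)=\pi(\rho(y))$ for $y=\frac2n\sum_iv_i$.

If all voters prefer $a$ to $b$, then $y_a\ge y_b+2$. Hence $\rho(y)_a>\rho(y)_b$, and $a$ is ranked above $b$. Changing $\varepsilon n$ votes changes each coordinate of $y$ by at most $2m\varepsilon$, so the bound holds for small enough $\varepsilon$.
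\qed\end{proof}

For the footrule distance, the two general theorems give the same constant.

\begin{theorem}\label{thm:footrule}
Under the footrule distance, every Paretian social welfare function satisfies $\sw_{m-1}(\calR)\ge\lfloor m^2/4\rfloor$. For every $m$ there is an $\varepsilon>0$ such that, for every $n$, some anonymous Paretian method satisfies $\sw_{\varepsilon n}(\calR)\le m^2/4+O(m^{3/2}\sqrt{\log m})$.
\end{theorem}

\begin{proof}
For the distribution of Corollary~\ref{cor:lower} with mean $c$, Jensen's inequality gives $\E\|x-x'\|_1\ge\E\|x-c\|_1=\lfloor m^2/4\rfloor$.

For the upper bound, we round each average Borda score on its own grid. For $a=1,\ldots,m$ in turn, choose a finite arithmetic progression $\Gamma_a$ whose convex hull contains $[0,m-1]$, with first term $\alpha_a$ and step $h_a<1/2$. We take $\Gamma_a$ disjoint from the earlier grids, and $h_a$ smaller than the distance between any two points of their union.

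For $s\in[0,m-1]^m$, put $y_a=(s_a-\alpha_a)/h_a$, and let $Y$ be the box of all such $y$. Let $\pi(z)$ rank the alternatives by decreasing $u_a=\alpha_a+h_az_a$, with fixed tie-breaking. Changing one coordinate of $z$ moves $\pi(z)$ by at most $L=2m$.

Fix $y\in Y$, sample $z,z'$ independently from $\mu_y$, and let $u,u'$ and $x,x'$ be the corresponding values and rankings. No ties occur, as the grids are disjoint. Given $u_a$, the score $x_a$ is a sum of $m-1$ independent indicators, with mean $N_a(u_a)$, where $N_a(\xi)=\sum_{b\ne a}\Pr[u_b<\xi]$. Its standard deviation is at most $\sqrt m/2$. Let $I_a$ be the closed interval between the (at most two) possible values of $u_a$. Since $\Pr[u_a\ne u'_a]\le1/2$,
$$\E|x_a-x'_a|\le\sqrt m+\E|N_a(u_a)-N_a(u'_a)|\le\sqrt m+\frac12\sum_{b\ne a}\Pr[u_b\in I_a].$$
The interval $I_a$ contains at most one point of the earlier grids. So the terms with $b<a$ sum to at most $1$, while the others sum to at most $m-a$. Summing over $a$ gives $\E\|x-x'\|_1\le m(m+1)/4+m^{3/2}$.

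Take $\rho$ from Corollary~\ref{cor:upper}, and let $\calR(V)=\pi(\rho(y))$, where $y$ corresponds to $s=\frac1n\sum_iv_i$. If all voters prefer $a$ to $b$, then $s_a\ge s_b+1$. Rounding moves each score by less than $1/2$, so $\calR$ is Paretian. Changing $\varepsilon n$ votes changes $y_a$ by at most $\varepsilon m/h_a$, which gives the bound for small enough $\varepsilon$.
\qed\end{proof}

\section{Committee Elections}\label{section:committee}

Here both the votes and the outcome are sets of candidates.

\mypara{Formal model}
Let $A$ be a set of $m\ge2$ candidates. The space $X$ is either $2^A$ or the family of all subsets of size $k$, with $d(x,x')=|x\triangle x'|$. In the second case we assume $1\le k\le m/2$, since larger sizes reduce to this by complementation. Replacing one member then amounts to distance $2$, and the diameter is $2k$.

\smallskip

We identify sets with their indicator vectors. These are the vertices of the cube $[0,1]^m$ or of the hypersimplex $\{y\in[0,1]^m:\sum_ay_a=k\}$, of dimensions $m$ and $m-1$. The faces of both are obtained by fixing coordinates at $0$ or $1$, so Paretian methods respect faces. The \emph{share} of a candidate is the fraction of votes that contain her.

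\begin{theorem}\label{thm:half}
Let $X=2^A$. For every $n$, every Paretian method satisfies $\sw_m(\calR)\ge(m+1)/2$. For every $m$ there is an $\varepsilon>0$ such that, for every $n$, some anonymous Paretian method satisfies $\sw_{\varepsilon n}(\calR)\le m/2+O(\sqrt{m\log m})$.
\end{theorem}

\begin{proof}
Two independent samples from any distribution on $\{0,1\}^m$ with mean $y$ have expected distance
\begin{equation}\label{eq:hamming}
\sum_a2y_a(1-y_a).
\end{equation}
This is at most $m/2$, with equality at the center of the cube. Corollary~\ref{cor:lower} gives the lower bound. For the upper bound, apply Corollary~\ref{cor:upper} with $Y=[0,1]^m$, $\pi(z)=\{a:z_a\ge1\}$, $L=1$, and $r=m/2$, and round the vector of shares. A rounding fixes the values $0$ and $1$, so the method is Paretian. Changing $\varepsilon n$ votes changes each share by at most $\varepsilon$.
\qed\end{proof}

\begin{remark}
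Restricting the votes to $t\le m$ candidates gives $\sw_t(\calR)\ge(t+1)/2$. For $n\ge m$, the method in which voter $a$ decides on candidate $a$ has $\sw_t(\calR)\le t$. So the number of voters in the lower bound is optimal up to a factor of two.
\end{remark}

At a small loss, the tolerated fraction of voters can be made independent of $m$. The method can also be made efficient, and nearly optimal for the $L_1$ objective.

\begin{corollary}\label{cor:efficient}
Let $X=2^A$, and fix a rational $0<\delta<1/2$. There are $\varepsilon>0$ and $b$, depending only on $\delta$, such that for all $m$ and $n$ some anonymous method satisfies $\sw_{\varepsilon n}(\calR)\le(1/2+\delta)m+b$. It is computable in linear time, elects every candidate with share at least $1/2+\delta$, and elects none with share at most $1/2-\delta$. In particular, it is Paretian, and its sum of distances to the votes is within a factor $(1+2\delta)/(1-2\delta)$ of the minimum.
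\end{corollary}

\begin{proof}
By the proof of Theorem~\ref{thm:half}, for large enough $b$ there are a rounding $\rho$ of $[0,1]^b$ and an $\varepsilon_0>0$ such that inputs within $\varepsilon_0$ have outputs within distance $(1/2+\delta)b$. Fix an integer $K\ge2/\varepsilon_0$. Map each share $s$ to $\frac12+\frac{s-1/2}{2\delta}$, truncate the result to $[0,1]$, and round it down to a multiple of $1/K$. Split the candidates into $\lceil m/b\rceil$ blocks of size $b$, padding with zeros, and apply $\rho$ to each block. This needs only a finite table of values of $\rho$, which depends on $\delta$ alone.

Changing at most $\delta\varepsilon_0n$ votes changes each input of $\rho$ by at most $\varepsilon_0/2+1/K\le\varepsilon_0$, and summing over the blocks gives the bound. Shares at distance at least $\delta$ from $1/2$ are mapped to $0$ or $1$, so the majority decides on these candidates. On every other candidate, either decision disagrees with between $(1/2-\delta)n$ and $(1/2+\delta)n$ voters.
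\qed\end{proof}

Next we consider committees of fixed size.

\begin{theorem}\label{thm:fixed}
Let $X$ consist of the committees of size $k$. For every $n$, every Paretian method satisfies $\sw_{m-1}(\calR)\ge2k(m-k)/(m-1)$. In particular, if $m>k^2-k+1$, then at some profile $m-1$ voters can replace the entire committee. For all $m$ and $k$ there is an $\varepsilon>0$ such that, for every $n$, some anonymous Paretian method satisfies
$$\sw_{\varepsilon n}(\calR)\le2k(1-k/m)+O\big(\sqrt{k\log m}\big).$$
\end{theorem}

\begin{proof}
On the hypersimplex $Y$, the sum~\eqref{eq:hamming} is at most $r=2k(1-k/m)$, with equality at the center. Corollary~\ref{cor:lower} gives the lower bound. This bound exceeds $2(k-1)$ exactly when $m>k^2-k+1$, and all distances are even.

The upper bound is trivial for $k<\log m$, so assume $k\ge\log m$. Write $z\sim z'$ if both are indicator vectors, both have size within $\Delta$ of $k$, and $|z\triangle z'|\le r+\Delta$. For independent samples from $\mu_y$ with $y\in Y$, each of these three quantities is a sum of independent indicators with mean at most $2k$. By Bernstein's inequality, each deviates from its mean by more than $\Delta$ with probability at most $2\exp(-\Delta^2/(4k+\Delta))$. Thus Theorem~\ref{thm:round} applies for some $\Delta=O(\sqrt{k\log m})$.

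Round the vector of shares, and then add or remove at most $\Delta$ candidates with share strictly between $0$ and $1$, in a fixed order, to reach size $k$. This is possible, because at most $k$ candidates have share $1$ and at least $k$ have positive share. The method is anonymous and Paretian, and its $\varepsilon n$-swing is at most $r+3\Delta$.
\qed\end{proof}

\section{Participatory Legislation}\label{section:legislation}

Finally, we consider the aggregation of drafts into a single text.

\mypara{Formal model}
A text is a sequence of distinct sentences from a fixed pool of $m\ge2$ sentences. We use the weighted edit distance of~\cite{source}, in which inserting or deleting a sentence costs $1$ and swapping adjacent sentences costs $1/\ell^2$. There, $\ell$ is the length of the longest draft. We set $\ell=m$, so that the metric does not depend on the profile. A method is Paretian if its outcome contains the sentences that are in all drafts, contains no sentence that is in none, and puts $a$ before $b$ whenever all drafts contain $a$ before $b$.

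\begin{corollary}
In this setting, for every $n$, every Paretian method satisfies $\sw_m(\calR)\ge(m+1)/2$. The inherent swing is $m/2+O(\sqrt{m\log m})$, and anonymous methods attain this bound.
\end{corollary}

\begin{proof}
If the sentence sets of two texts have a symmetric difference of size $q$, then the distance between the texts lies in $[q,q+1/2]$. Indeed, $q$ insertions and deletions are needed, and at most $\binom m2$ swaps sort the common sentences.

Restricting a Paretian method to drafts written in one fixed order, and forgetting the order of its outcome, gives a Paretian method on $2^A$, where $A$ is the pool. So the lower bound of Theorem~\ref{thm:half} applies. Conversely, select the sentences by the method of Theorem~\ref{thm:half}, and take the lexicographically first order on them that extends the unanimous precedences.
\qed\end{proof}

\section{Discussion}\label{section:outlook}

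For rankings, committees, and texts, a large electorate does not protect a deterministic Paretian method from a few voters. In the worst case they move the outcome by a constant fraction of the diameter. The choice of method still matters, as it can often reduce this fraction from one to about one half, or less. We close with the limitations of these results and some open questions.

\subsection{Sharper Bounds}

We have not determined the constant for the swap distance. Theorems~\ref{thm:third} and~\ref{thm:swapupper} leave the interval $[1/3,6/13]$, and an improvement of Lemma~\ref{lem:dice} would lower its upper end directly. Likewise, the least swing of one voter under anonymous Paretian social welfare functions, in large elections, is known only to lie between $m-1$ and $2m-3$.

\subsection{Practical Methods}

Theorem~\ref{thm:round} uses compactness and gives no useful value of $\varepsilon$. Corollary~\ref{cor:efficient} removes the dependence on $m$ for committees of unrestricted size. We do not have such a version for rankings or for committees of fixed size, and we make no claim about the running time of those methods. Our methods also need not be efficient with respect to the preferences that the metric induces on whole outcomes, which is a stronger requirement than being Paretian.

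\subsection{Randomization and Deliberation}

Determinism is essential to the lower bounds. If a dictator is drawn at random after the two profiles are fixed, then $t$ voters move the outcome by at most $(t/n)\diam(X)$ in expectation. The lower bounds also concern methods that depend only on the current votes. In the iterative process envisioned in~\cite{source}, the outcome could depend on the status quo as well. It would be interesting to know how much stability such memory can provide when the outcome must be Paretian in every round.

\begin{thebibliography}{99}

\bibitem{baigent}
Baigent, N.: Preference proximity and anonymous social choice. Quarterly Journal of Economics \textbf{102} (1987)

\bibitem{baryshnikov}
Baryshnikov, Y.M.: Unifying impossibility theorems: a topological approach. Advances in Applied Mathematics \textbf{14} (1993)

\bibitem{bendersky}
Bendersky, M., Grbi\'c, J.: On the connectivity of the Vietoris--Rips complex of a hypercube graph. arXiv:2311.06407 (2023)

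\bibitem{robustness}
Bredereck, R., Faliszewski, P., Kaczmarczyk, A., Niedermeier, R., Skowron, P., Talmon, N.: Robustness among multiwinner voting rules. arXiv:1707.01417 (2017)

\bibitem{source}
Bulteau, L., Shahaf, G., Shapiro, E., Talmon, N.: Aggregation over metric spaces: proposing and voting in elections, budgeting, and legislation. arXiv:1806.06277 (2018)

\bibitem{chichilnisky}
Chichilnisky, G.: Social choice and the topology of spaces of preferences. Advances in Mathematics \textbf{37} (1980)

\bibitem{daniels}
Daniels, H.E.: Rank correlation and population models. Journal of the Royal Statistical Society, Series B \textbf{12} (1950)

\bibitem{polytopal}
De Loera, J.A., Peterson, E., Su, F.E.: A polytopal generalization of Sperner's lemma. Journal of Combinatorial Theory, Series A \textbf{100} (2002)

\bibitem{diaconis}
Diaconis, P., Graham, R.L.: Spearman's footrule as a measure of disarray. Journal of the Royal Statistical Society, Series B \textbf{39} (1977)

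\bibitem{goibert}
Goibert, M., Calauz\`enes, C., Irurozki, E., Cl\'emen\c{c}on, S.: Robust consensus in ranking data analysis: definitions, properties and computational issues. arXiv:2303.12878 (2023)

\bibitem{kehne}
Kehne, G., Schmidt-Kraepelin, U., Sornat, K.: Robust committee voting, or the other side of representation. arXiv:2506.18643 (2025)

\bibitem{madow}
Madow, W.G.: On the theory of systematic sampling, II. Annals of Mathematical Statistics \textbf{20} (1949)

\bibitem{mcdiarmid}
McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics. Cambridge University Press (1989)

\bibitem{meshulam}
Meshulam, R.: Domination numbers and homology. Journal of Combinatorial Theory, Series A \textbf{102} (2003)

\bibitem{mutosato}
Muto, N., Sato, S.: Bounded response of aggregated preferences. Journal of Mathematical Economics \textbf{66} (2016)

\bibitem{plotkin}
Plotkin, M.: Binary codes with specified minimum distance. IRE Transactions on Information Theory \textbf{6} (1960)

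\bibitem{sakaue}
Sakaue, S., Fujii, K., Kumabe, S., Yoshida, Y.: Sensitivity and differential privacy in metric voting with distortion below three. arXiv:2607.26388 (2026)

\bibitem{sybil}
Shahaf, G., Shapiro, E., Talmon, N.: Sybil-resilient reality-aware social choice. In: Proceedings of IJCAI (2019)

\bibitem{steinhaus}
Steinhaus, H., Trybu{\l}a, S.: On a paradox in applied probabilities. Bulletin de l'Acad\'emie Polonaise des Sciences \textbf{7} (1959)

\bibitem{neighborhood}
Vander Woude, J., Dixon, P., Pavan, A., Radcliffe, J., Vinodchandran, N.V.: Neighborhood variants of the KKM lemma, Lebesgue covering theorem, and Sperner's lemma on the cube. arXiv:2306.12593 (2023)

\end{thebibliography}

\end{document}
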